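\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\varepsilon}

\title{Queueing networks with several shared servers:\\
Heavy traffic and resonance in a feedforward class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider feedforward networks of stations. Each station has one server that visits its queues cyclically, with gated or exhaustive service, switch-over times and Markovian routing. We assume that a multi-queue station which is fed directly by another multi-queue station sends no customers to further stations. Arrivals are renewal, all servers have load $\rho$, and the noise is nondegenerate with finite variance. We prove that, as $\rho\uparrow1$, the scaled workloads converge to a reflected diffusion whose drift is given by rotation numbers of monotone maps. If all moments are finite, we also obtain the limits of the long-run mean workloads. In a three-queue example the rotation number is an explicit devil's staircase. For large switch-over times, the normalised heavy-traffic mean delay in this example approaches a function of their ratio that jumps at every positive rational. Without the structural assumption, the initial workloads need not determine the limit.
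\end{abstract}

\section{Introduction}

This paper concerns queueing networks with several shared servers. Each server has its own set of queues, called a station, and attends to them in turn. A customer who has been served may join a queue of the same station, move to a later station, or leave. Multi-stage production with setups is a typical application. With one station, this is the model of Sidi, Levy and Fuhrmann \cite{sidi}. Boon, Van der Mei and Winands \cite{boon11} gave closed-form heavy-traffic (HT) limits of its mean delays for gated service and Poisson arrivals, and formulated conjectures for renewal arrivals in \cite{boon17}. Their analysis rests on branching processes \cite{mei} and on the averaging principle of Coffman, Puhalskii and Reiman \cite{cpr95,cpr98}; see also Jennings \cite{jennings}. According to this principle, the workload moves slowly, as a Bessel-type diffusion, while the queues run quickly through a periodic fluid orbit.

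These methods do not carry over when one such station feeds another. The branching structure is lost. The output of a shared server consists of bursts of the same order $1/(1-\rho)$ as the queues themselves, so the classical network limit theorems \cite{reiman,peterson} do not apply either. The downstream server is a forced oscillator, which can lock onto the upstream cycle and can have several fluid orbits at the same workload. Reiman and Wein \cite{rw} conjectured a time-scale decomposition for tandems with two customer types, exhaustive service and identical loads at all stations. We know of no published diffusion limit for interacting polling stations with switch-over times.

We make three contributions, all for feedforward networks in which every server has load $\rho$ and the noise is nondegenerate.
\begin{enumerate}
\item We prove a diffusion limit for the workloads (Theorem~\ref{th:process}), provided that a multi-queue station fed directly by another one sends no customers to further stations. The numbers of queues and stations, the routing within stations and the division of a server's load over its queues are unrestricted. The class contains all networks with two layers of stations, as well as arbitrarily long lines in which multi-queue and single-queue stations alternate.
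\item If all moments are finite, we show that the HT limit and the long-time limit can be interchanged (Theorem~\ref{th:steady}). This gives the HT limit of the mean workload at every station of such a network.
\item We compute the drift for a network with three queues (Theorem~\ref{th:stair}). With one server, the limiting mean delay is affine in the mean switch-over time \cite{boon11}. With two servers and large switch-over times, it has a resonance at every rational ratio of the two means.
\end{enumerate}
The key observation is that a gated or exhaustive visit preserves order when the state is taken to be the vector of \emph{cumulative numbers of services}. As a result, all fluid orbits of a driven station yield the same drift, and we never have to find them. This technique has precedents in the theory of rotation numbers under almost periodic forcing \cite{herman,jm} and in the homogenisation of monotone particle chains \cite{fim}. For a multi-queue station driven by another one, it gives the workload but not its division over the queues. In particular, we do not claim the full conjecture of \cite{rw}.

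Section~\ref{sec:model} defines the model, and Section~\ref{sec:ht} states and proves the limit theorems. Section~\ref{sec:res} treats the three-queue network. Section~\ref{sec:counter} shows that the structural assumption cannot simply be dropped.

\section{Model description}\label{sec:model}

There are $N$ queues $Q_1,\dots,Q_N$ with infinite buffers, whose indices are partitioned into stations $S_1,\dots,S_K$. Server $k$ visits the queues of $S_k$ in a fixed cyclic order. At a \emph{gated} queue it serves the customers present at the start of the visit. At an \emph{exhaustive} queue it serves until the queue is empty. A station is \emph{shared} if it has at least two queues. The only queue of an unshared station is gated.

Every visit is followed by a switch-over time, and $r_k\ge0$ is the mean total switch-over time in a cycle of server $k$. If $r_k>0$, the server keeps cycling when its station is empty. If $r_k=0$, it waits for the next customer. Thus an unshared station with $r_k=0$ is an ordinary single-server queue.

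External arrivals at $Q_i$ have rate $\rho\lambda_i\ge0$. They are obtained by slowing down a fixed renewal process of rate $\lambda_i$, whose interarrival times have squared coefficient of variation $c_i^2$. Service times at $Q_i$ have mean $b_i>0$ and variance $s_i^2$. After service at $Q_i$ a customer joins $Q_j$ with probability $p_{ij}$, and $P=(p_{ij})$ has spectral radius less than one. The interarrival times, service times, switch-over times and routing decisions at the various queues are called the \emph{primitives}. They form independent i.i.d.\ sequences with finite variances. At time zero the arrival processes start afresh and every server begins a cycle. Simultaneous events are taken in a fixed order.

We assume that the solution of $\gamma=\lambda+P^\top\gamma$ is strictly positive and that
\[
\sum_{i\in S_k}\gamma_ib_i=1,\qquad k=1,\dots,K.
\]
Every server then has load $\rho$. Let $m_{ki}$ be the mean amount of service that a customer joining $Q_i$ will still receive from server $k$, and put $v_i=m_{ki}$ for $i\in S_k$. Let $J_i$ be the random destination after service at $Q_i$, with $J_i=0$ for a departure and $m_{k0}=0$. The covariance matrix of the work brought to the servers is
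\[
\Sigma_{kl}=\sum_i\lambda_ic_i^2m_{ki}m_{li}
+\sum_i\gamma_i\operatorname{Cov}(m_{kJ_i},m_{lJ_i})
+1_{\{k=l\}}\sum_{i\in S_k}\gamma_is_i^2 .
\]
A shared station is called \emph{free} if no other shared station sends customers directly to it. We write $\F$ for the set of free stations. Our assumptions are as follows.
\begin{itemize}
\item[(A1)] Customers move from $S_l$ to $S_k$ only if $l\le k$.
\item[(A2)] Every shared station that sends customers to another station is free.
\item[(A3)] $\Sigma$ is nonsingular.
\end{itemize}
Assumption (A3) holds, for instance, if each station has a queue with $s_i^2>0$.

Put $\e=1-\rho$. We use a fast time $u$ and a slow time $t=\e u$, which correspond to real time $u/\e=t/\e^2$. With $X_i$ the number of customers in $Q_i$, define
\[
q_i(u)=\e X_i(u/\e),\qquad
U_k(u)=\sum_{i\in S_k}v_iq_i(u),\qquad
V_k^\e(t)=\sum_{i=1}^Nm_{ki}\,q_i(t/\e).
\]
So $U_k$ is the workload at station $k$, while $V_k^\e$ also counts work for server $k$ that is still upstream. We write $q^l=(q_i)_{i\in S_l}$. Convergence of processes is locally uniform, and $c$ denotes a positive constant that may change from line to line.

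\section{Heavy-traffic analysis}\label{sec:ht}

\subsection{The limit theorems}

When a station $S$ is fixed, we restrict $b$, $v$ and $\gamma$ to $S$ and put $G=\mathrm{Id}-(p_{ji})_{i,j\in S}$. The vector $\alpha=G\gamma\ge0$ lists the rates at which customers enter the station when $\rho=1$. We have
\[
G^{-1}\ge0,\qquad v^\top G=b^\top,\qquad v\cdot\alpha=b\cdot\gamma=1.
\]
An exhaustive queue belongs to a shared station, and therefore satisfies
\begin{equation}\label{eq:exh}
\alpha_ib_i\le(1-p_{ii})\gamma_ib_i<1-p_{ii}.
\end{equation}

\paragraph{Constant input.}
With constant fluid input $\alpha$, the station has a $1$-periodic orbit $\varphi\ge0$, whose cycle begins at time $0$. The visit to $Q_i$ lasts $\gamma_ib_i$, and during it $\varphi'=\alpha-Ge_i/b_i$, where $e_i$ is the $i$th unit vector. The additive constants are fixed by $\varphi_i=\gamma_i$ at the start of a gated visit and $\varphi_i=0$ at the end of an exhaustive visit. The workload $\delta=v\cdot\varphi>0$ is constant. This is the fluid model of \cite{boon11,boon17}. For station $l$ we write $\varphi^l$ and $\delta_l$.

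For $l\in\F$ and $k>l$, let $(H_{kl})_{ij}$ be the probability that a customer in $Q_j$, $j\in S_l$, joins $Q_i$, $i\in S_k$, on leaving station $l$. Put $H_{kl}=0$ for $k\le l$. With $v$ restricted to $S_k$, define
\[
h_{kl}=H_{kl}^\top v,\qquad
\kappa_{kl}=\frac1{\delta_l}\max_\theta h_{kl}\cdot\varphi^l(\theta),\qquad
\bar\kappa_{kl}=\frac1{\delta_l}\int_0^1h_{kl}\cdot\varphi^l(\theta)\,d\theta .
\]
The workload $U_k$ oscillates, because upstream servers hold work back and then release it. Its lower envelope will turn out to be
\begin{equation}\label{eq:Z}
Z_k^\e(\e u)=U_k(u)-\sum_{l\in\F}\bigl(\kappa_{kl}U_l(u)-h_{kl}\cdot q^l(u)\bigr).
\end{equation}
For a free station the sum vanishes. Put $Y_k=U_k+\sum_lh_{kl}\cdot q^l=Z_k^\e+\sum_l\kappa_{kl}Z_l^\e$. Conditioning on the next station of each customer and using (A2) gives $V_k^\e=Y_k+\sum(m_{ki}/v_i)Y_j$, where the sum runs over the unshared stations $S_j=\{i\}$ with $j<k$. Hence
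\[
V^\e=\Lambda Z^\e
\]
for a fixed nonnegative lower triangular matrix $\Lambda$ with unit diagonal.

\paragraph{Oscillating input.}
A \emph{pattern} for a station is a continuous nondecreasing function $a(u)=\alpha u+f(u)$ from $\R$ to $\R^S$, where $f$ is almost periodic and $\inf_uv\cdot f(u)=0$. Its \emph{hull} consists of the patterns obtained by replacing $f$ by a uniform limit of translates of $f$. Fix a level $z>0$. To a vector $y\in\R^S$ of cumulative services we attach a clock and a vector of queue contents,
\[
u(y)=z+b\cdot y,\qquad x(y)=a(u(y))-Gy.
\]
A visit to $Q_i$ changes only $y_i$. A gated visit adds $x_i(y)$ to it. An exhaustive visit raises it to the first value at which $x_i\le0$, which exists by \eqref{eq:exh}. Let $F$ be the composition of the visits of one cycle.

\emph{Visits preserve the coordinatewise order.} For a gated visit, the new value is $a_i(z+b\cdot y)+\sum_jp_{ji}y_j$, which is nondecreasing in $y$. For an exhaustive visit, it suffices to note that $x_i(y)$ is nondecreasing in $y_j$ for $j\ne i$.

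Call $y$ \emph{feasible} if $x(y)\ge0$. An example is $y=G^{-1}(a(0)-x)$, for any $x\ge0$ with $v\cdot x=z+v\cdot f(0)$. Visits preserve feasibility. The identities
\begin{equation}\label{eq:bounded}
v\cdot x(y)=z+v\cdot f(u(y)),\qquad G\bigl(y-\gamma u(y)\bigr)=f(u(y))-x(y)
\end{equation}
show that $x(y)$ and $y-\gamma u(y)$ are bounded on feasible states. Visits from such states therefore have bounded duration: a gated visit serves a bounded amount, and an exhaustive visit leaves another coordinate of $y$ fixed. A cycle serves everything present at its start, so it lasts at least $z\min_i(b_i/v_i)$.

Let $D_n(z)$ be the supremum of $u(F^ny)-u(y)$ over feasible $y$. This sequence is subadditive, so the \emph{cycle frequency}
\begin{equation}\label{eq:nu}
\nu(z)=\lim_{n\to\infty}\frac n{D_n(z)}\in(0,c/z]
\end{equation}
exists, with $c$ independent of the pattern. Its reciprocal is the rotation number. Lemma~\ref{le:compare} below shows that $\nu$ is nonincreasing.

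Call $C=(C_l)_{l\in\F}$ \emph{nonresonant} if all $C_l$ are positive and the numbers $1/C_l$ are rationally independent. For such $C$, let $\nu_k(z;C)$ be the cycle frequency of station $k$ for the pattern with
\begin{equation}\label{eq:pattern}
f(u)=\sum_{l\in\F}C_l\bigl(\kappa_{kl}\delta_l\,\alpha-H_{kl}\varphi^l(\theta_l+u/C_l)\bigr)
\end{equation}
and $\theta=0$. Up to a constant, $\alpha u+f(u)$ is the cumulative fluid input when the free stations have cycle lengths $C_l$, so it is nondecreasing. By Kronecker's theorem $\inf v\cdot f=0$, and the hull contains \eqref{eq:pattern} for every $\theta$. Only the stations that feed $k$ enter this definition, and we use it whenever their cycle lengths are nonresonant. Otherwise the value of $\nu_k$ will be immaterial, and we set it to $1/z$.

\paragraph{The limit equation.}
Let $B$ be a Brownian motion in $\R^K$ with drift $(-1,\dots,-1)$ and covariance $\Sigma$. With $C_l=Z_l/\delta_l$, consider
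\begin{equation}\label{eq:limit}
\Lambda\,dZ=dB+dI,\qquad dI_k=r_k\,\nu_k(Z_k;C)\,dt+dR_k,\qquad Z\ge0,
\end{equation}
where $R_k$ is a reflection term that acts only when $Z_k=0$. Since $\nu_k$ may jump, we make this precise as follows. A \emph{solution} is a continuous process $Z\ge0$ for which each component of $I=\Lambda Z-B$ is nondecreasing and satisfies
\begin{itemize}
\item[(i)] $I_k'\ge r_k\nu_k(Z_k+;C)$ almost everywhere, with $0\cdot\infty=0$;
\item[(ii)] on $\{t:Z_k(t)>0\}$, $I_k$ is locally absolutely continuous and $I_k'\le r_k\nu_k(Z_k-;C)$ almost everywhere.
\end{itemize}
We also require that the increments of $B$ after any time $t$ are independent of $Z$ and of the increments of $B$ up to $t$, jointly.

\begin{theorem}\label{th:process}
Assume (A1)--(A3). Let $q(0)$ be deterministic and converge as $\e\to0$. Suppose that in the limit $Z(0)\ge0$, and $q^l(0)$ is a multiple of $\varphi^l(0)$ for every $l\in\F$. (An empty start qualifies.) Then \eqref{eq:limit} has a pathwise unique solution $Z$ with initial value $Z(0)$, and $Z^\e\Rightarrow Z$. Jointly with this convergence, for bounded continuous $g$ and $T>0$,
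\begin{equation}\label{eq:average}
\int_0^Tg\bigl(Z^\e(t),(q^l(t/\e))_{l\in\F}\bigr)\,dt\Rightarrow
\int_0^T\!\!\int_{[0,1]^{\F}}g\bigl(Z(t),(C_l(t)\varphi^l(\theta_l))_{l\in\F}\bigr)\,d\theta\,dt .
\end{equation}
\end{theorem}

For fixed $\rho$, let $(\E[X_i])_i$ denote any limit point of the time averages $s^{-1}\int_0^s\E[X(s')]\,ds'$ as $s\to\infty$. This convention avoids regularity conditions for the existence of a steady state.

\begin{theorem}\label{th:steady}
Assume (A1)--(A3), let the primitives have finite moments of all orders, and start the network empty. Then \eqref{eq:limit} has a stationary solution $Z^*$ on $\R$, unique in law, with all moments finite. For every choice of times $t_\e\to\infty$ we have $Z^\e(t_\e+\cdot)\Rightarrow Z^*$. Moreover, as $\rho\uparrow1$,
\begin{align}
(1-\rho)\sum_{i\in S_k}v_i\E[X_i]&\to\E[Z_k^*]+\sum_{l\in\F}(\kappa_{kl}-\bar\kappa_{kl})\E[Z_l^*],
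&&k=1,\dots,K,\label{eq:meanwork}\\
(1-\rho)\E[X_i]&\to\frac{\E[Z_l^*]}{\delta_l}\int_0^1\varphi_i^l(\theta)\,d\theta,
&&i\in S_l,\ l\in\F.\label{eq:meanqueue}
\end{align}
\end{theorem}

By Little's law, this gives the limiting mean delay at every queue of a free or unshared station.

\begin{remark}[Insensitivity]
The limits depend on the switch-over times only through the $r_k$, and on the other distributions only through their means, $P$ and $\Sigma$. For $K=1$ we have $\nu(z)=\delta/z$, as shown below. It\^o's formula for $(Z^*)^2$ then gives $\E[Z^*]=r_1\delta+\Sigma_{11}/2$, and we recover the mean-delay formula of \cite{boon11}.
\end{remark}

\subsection{Counting cycles}

We first show that the cycle frequency is robust against small errors in the balance equations. Fix a station, a pattern $a$ and a level $z\ge0$. An \emph{$\eta$-path} of length $L$ is a pair $(y(u),x(u))$, $0\le u\le L$, with the following properties. We have $x\ge0$, and $y$ is nondecreasing with steps of size at most $\eta$. For some $\tilde a$ in the hull of $a$, in the maximum norm,
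\begin{equation}\label{eq:path}
|x(u)-\tilde a(u)+Gy(u)|\le\eta,\qquad|u-z-b\cdot y(u)|\le\eta .
\end{equation}
Finally, the path is divided into visits in cyclic order, and only $y_i$ changes during a visit to $Q_i$. In a gated visit, $y_i$ grows by the initial value of $x_i$, or by at most this value if the visit is cut off at $0$ or $L$. In a complete exhaustive visit, $x_i=0$ when $y_i$ reaches its final value.

\begin{lemma}\label{le:compare}
Let $z_+>z$. There are $\eta>0$ and $c$ such that every $\eta$-path of length $L$ with exactly $n$ complete cycles satisfies $L\le D_n(z_+)+c$. If $0<z_-<z$, they can be chosen so that also $L\ge D_n(z_-)-c$.
\end{lemma}

\begin{proof}
Let $\mathbf 1$ be the vector of ones and $g=G^{-1}\mathbf1\ge0$. Choose $\eta$ with $\eta(1+4b\cdot g)\le|z_\pm-z|$. Along the path, \eqref{eq:bounded} holds for $\tilde a$ up to $O(\eta)$. Hence $x$, $y-\gamma u$ and the visit durations are bounded, uniformly over all $\eta$-paths. We may therefore discard the incomplete cycles at the two ends.

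Write $\tilde a(u)=\alpha u+\tilde f(u)$. By almost periodicity there is an $\ell$, independent of $\tilde a$, such that every interval of length $\ell$ contains an $s$ with $\sup|\tilde f(\cdot+s)-f|\le\eta$. For such $s$, the shifted path $(y(u+s)-\gamma s,\,x(u+s))$ satisfies \eqref{eq:path} for $a$ itself, with $2\eta$ in the first inequality. We keep the notation $(y,x)$ for it.

\emph{Upper bound.} Let $y^*$ be feasible at level $z_+$, and put $w=y-4\eta g$. Both $y-\gamma u$ and $y^*-\gamma u(y^*)$ are bounded, and $\gamma>0$. So we can choose $s$ such that $w\le y^*$ initially, while the initial time of the path is within $c$ of $u(y^*)$. Let $x^+$ denote contents at level $z_+$. At every point of the path,
\[
z_++b\cdot w\ge u,\qquad
x^+(w)\ge a(u)-Gy+4\eta\mathbf1\ge x+2\eta\mathbf1 .
\]
We claim that a visit of the path moves $w_i$ no further than the exact visit at level $z_+$ from the same $w$. For a gated visit this follows from $x_i\le x_i^+(w)$. In an exhaustive visit, $x_i^+\ge2\eta$ at all values taken by $w_i$. These values are at most $\eta$ apart, and $x_i^+$ decreases at most at unit rate in $w_i$. So $x_i^+>0$ on the whole segment traversed, which proves the claim.

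Since visits preserve order, $w\le F^ny^*$ after $n$ cycles. The final time of the path is thus at most $u(F^ny^*)$, and $L\le D_n(z_+)+c$.

\emph{Lower bound.} Let $y^*$ be feasible at level $z_-$, and put $w=y+4\eta g$. Choose $s$ such that $w\ge y^*$ initially, again with the initial time within $c$ of $u(y^*)$. Now $z_-+b\cdot w\le u$, and the contents at level $z_-$ satisfy $x^-(w)\le x-2\eta\mathbf1$. An exact gated visit from $w$ therefore moves less than the path does. An exact exhaustive visit stops no later, because $x_i^-(w)<0$ where the visit of the path stops. Hence $F^ny^*\le w$ after $n$ cycles, and $L\ge u(F^ny^*)-u(y^*)-c$. Take the supremum over $y^*$.
\end{proof}

A feasible orbit of $F$, traversed continuously and parametrised by its clock, is a $0$-path. So $D_n(z)\le D_n(z_+)+c$, and $\nu$ is nonincreasing. Furthermore, if some feasible orbit at level $z$ has long-run mean cycle length $\tau$, then
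\begin{equation}\label{eq:oneorbit}
1/\nu(z-)\le\tau\le1/\nu(z+).
\end{equation}
For constant input, a multiple of $\varphi$ gives an orbit with cycle length $z/\delta$ at every level $z$. Hence $\nu(z)=\delta/z$ in that case.

\subsection{Balance equations and bounds}

Let $d_i(u)$ be $\e$ times the number of services completed at $Q_i$ by real time $u/\e$, and let $d^k=(d_i)_{i\in S_k}$. Let $n_k(u)$ be the number of cycles completed by server $k$ by that time. Let $I_k^\e(t)$ be $\e$ times the amount of time in $[0,t/\e^2]$ during which server $k$ does not serve. Define the noise terms $\xi$, $\zeta$ and $\chi$ by
\begin{align}
q(u)&=q(0)+\lambda u+P^\top d(u)-d(u)+\xi(\e u),\label{eq:flow}\\
u&=b\cdot d^k(u)+I_k^\e(\e u)+\zeta_k(\e u),\label{eq:time}\\
I_k^\e(\e u)&=r_k\,\e\,n_k(u)+\chi_k(\e u)\qquad(\text{if }r_k>0).\label{eq:switch}
\end{align}
With $B_k^\e=\sum_im_{ki}\xi_i+\zeta_k$, the first two equations give
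\begin{equation}\label{eq:V}
V^\e(t)=V^\e(0)+B^\e(t)+I^\e(t).
\end{equation}
Every customer present at the start of a cycle is served during that cycle. By \eqref{eq:time}, if $U_k\ge\eta$ throughout $[u,u']$, then
\begin{equation}\label{eq:count}
n_k(u')-n_k(u)\le1+\frac c\eta\bigl(u'-u+|\zeta_k(\e u')-\zeta_k(\e u)|\bigr).
\end{equation}
If $r_k=0$, then $I_k^\e$ does not increase during such an interval.

We treat the two theorems together. For Theorem~\ref{th:process}, put $t_\e=0$ and $J=[0,\infty)$. For Theorem~\ref{th:steady}, put $J=\R$. The next lemma uses neither (A2) nor (A3), and it needs only boundedness of $q(0)$.

\begin{lemma}\label{le:noise}
The processes $V^\e(t_\e+\cdot)$ are stochastically bounded on compact subsets of $J$. If the primitives have all moments, then every moment of $\sup_{[t,t+1]}V_k^\e$ is bounded uniformly in $t\ge0$ and small $\e$.

Viewed from time $t_\e$, the increments of $(\xi,\zeta)$ converge in law on $J$ to those of a Brownian motion. The increments of $\chi$ converge to zero, and those of $B^\e$ converge to those of $B$. The increments after a fixed time are asymptotically independent of the history up to that time.
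\end{lemma}

\begin{proof}
At a deterministic time, the primitives that have not yet begun are i.i.d.\ sequences independent of the history. Consider the residual of an interarrival, service or switch-over time $\sigma$ that is in progress. The mean number of such times that begin in a unit interval is bounded, and each is independent of its starting moment. So the residual exceeds $x$ with probability at most $c\sum_{j\ge0}\Prob(\sigma>x+j)$. Residuals are thus tight, uniformly in time, and their moments are bounded if the primitives have all moments.

Let $\omega(s,t)$ be the largest oscillation on $[s,t]$ of a component of $\xi(t')+\lambda t'$, $\zeta(t')$ or $\chi(t')$. Apart from the residuals, their increments after $s$ are finite sums of centred renewal processes and random walks, built from the fresh primitives and multiplied by $\e$. The renewal processes run on clocks that are no faster than real time. The routing walks take one step per service. Donsker's theorem shows that $\omega(s,t)$ is stochastically bounded when $t-s$ is bounded. If all moments are finite, the standard maximal inequalities for random walks and renewal processes give
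\begin{equation}\label{eq:omega}
\|\omega(s,t)\|_p\le c_p(1+t-s)^{1/2}\qquad\text{for all }p.
\end{equation}

Fix $k$, $t$ and a large constant $U_0$. Let $s$ be the last moment before $t$ at which $U_k\le U_0$, or $s=0$ if there is none. By \eqref{eq:switch} and \eqref{eq:count}, if $U_0$ is large enough,
\[
I_k^\e(t)-I_k^\e(s)\le(t-s)/2+c(1+\omega(s,t)).
\]
By (A1), $V_k^\e\le U_k+c\sum_{l<k}V_l^\e$. Since $B_k^\e$ has drift $-1$, equation \eqref{eq:V} gives
\begin{equation}\label{eq:loynes}
V_k^\e(t)\le\sup_{0\le s\le t}\Bigl[c+c\sum_{l<k}V_l^\e(s)+c\,\omega(s,t)-\frac{t-s}2\Bigr].
\end{equation}
Induction on $k$ proves stochastic boundedness on compact subsets of $[0,\infty)$.

For the moments, split the range of $s$ into unit intervals. By \eqref{eq:omega} and induction on $k$, the variable $\sup_{[t,t+1]}V_k^\e$ is at most $\sup_{j\ge0}(\Gamma_j-j/2)$, where $\|\Gamma_j\|_p\le c_p(1+j)^{1/2}$ for all $p$. For $j\ge1$ we have $\E[\Gamma_j^p;\Gamma_j>j/2]\le(2/j)^{p'-p}\,\E[\Gamma_j^{p'}]$, which is summable if $p'>2p+2$. This proves the moment bound, and with it stochastic boundedness around $t_\e\to\infty$.

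Now \eqref{eq:flow} shows that the increments of $\e d(t/\e)$ converge to those of $\gamma t$. Equation \eqref{eq:V} shows that the fraction of time spent not serving tends to zero. All the clocks above therefore have deterministic limits, and the clock of $\chi$ has limit zero. The remaining claims follow from Donsker's theorem for the fresh primitives and the random time-change theorem. The arrival, routing and service terms contribute the three parts of $\Sigma$.
\end{proof}

\subsection{Identification of the limit}

From now on the origin of slow time is placed at $t_\e$, and $I^\e$ and the noise terms are measured from there. We pass to subsequences and use Skorokhod's representation, so that the noise terms and $V^\e(0)$ converge almost surely. We then argue path by path.

A function of $u$ is called \emph{slow} if its increments over intervals of bounded length are $o(1)$, uniformly for $\e u$ in compact subsets of $J$. The noise terms are slow.

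\begin{lemma}\label{le:track}
Let $l$ be free. Suppose that $Z_l^\e$ converges to a continuous function $Z_l$, and that $q^l+Gd^l-\alpha u$ and $u-b\cdot d^l$ are slow. Then the distance from $q^l(t/\e)$ to the curve $C_l(t)\varphi^l(\cdot)$ is $o(1)$, locally uniformly in $t\in J$. If $t$ is an interior point of $J$ with $Z_l(t)>0$, then every subsequence has a further subsequence along which, for some $\theta_l$,
\begin{equation}\label{eq:local}
q^l(t/\e+u)\to C_l(t)\,\varphi^l\bigl(\theta_l+u/C_l(t)\bigr)
\quad\text{locally uniformly in }u\in\R .
\end{equation}
\end{lemma}

\begin{proof}
When $d_i$ grows by a bounded amount $s$ during a visit to $Q_i$, a time $b_is+o(1)$ passes and $q^l$ changes by $s(b_i\alpha-Ge_i)+o(1)$. A gated visit ends at $s=q_i$, where $q_i$ is the initial content. By \eqref{eq:exh}, an exhaustive visit ends at $s=q_i/(1-p_{ii}-\alpha_ib_i)+o(1)$. Thus visits have bounded duration, follow the fluid path up to $o(1)$, and act on $q^l$ as fixed nonnegative matrices up to $o(1)$.

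Count cycles from the start of a visit to a queue $i$ with $\alpha_i>0$. Let $M$ be the matrix of one cycle, and let $\hat\varphi$ be the value of $\varphi^l$ at the start of that visit. Then $v^\top M=v^\top$ and $M\hat\varphi=\hat\varphi$.

Row $i$ of $M$ is strictly positive. Indeed, any nonzero content causes a positive service time, during which fluid arrives at $Q_i$. If $Q_i$ is gated, this fluid stays until the next cycle. If $Q_i$ is exhaustive, then all work is in other queues after its visit, and serving that work refills $Q_i$.

By Doeblin's argument, $M$ contracts the hyperplane $v\cdot x=0$ by a factor $\varrho<1$ in the norm $\sum_jv_j|x_j|$. Let $\Delta_n$ be the norm of $q^l-(v\cdot q^l/\delta_l)\hat\varphi$ at the start of cycle $n$. Then $\Delta_{n+1}\le\varrho\Delta_n+o(1)$, uniformly on compact sets of slow time. If $J=[0,\infty)$, the first value is $o(1)$ by assumption. If $J=\R$, we start one unit of slow time earlier from a bounded value, which adds a number of cycles tending to infinity. In both cases $\Delta_n=o(1)$ locally uniformly, and the two claims follow.
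\end{proof}

\begin{lemma}\label{le:identify}
Every sequence $\e\to0$ has a subsequence along which $(B^\e,Z^\e)$ converges in law to $(B,Z)$, where $Z$ solves \eqref{eq:limit} on $J$, and along which \eqref{eq:average} holds.
\end{lemma}

\begin{proof}
We use induction on the stations. Suppose that $Z_l^\e\to Z_l$ almost surely for $l<k$, that the limits solve their equations, and that Lemma~\ref{le:track} applies to the free stations $l<k$. By \eqref{eq:V}, the $I_l^\e$ with $l<k$ converge to continuous limits. So does
\[
\Xi^\e=Z_k^\e-I_k^\e=V_k^\e(0)+B_k^\e-\sum_{l<k}\Lambda_{kl}Z_l^\e ,
\]
whose limit we call $\Xi$.

\emph{Step 1: resonance takes no time.} By Lemma~\ref{le:noise}, $(Z_l)_{l<k}$ is a continuous semimartingale. Its martingale part is a Brownian motion, which is nondegenerate by (A3). The occupation times formula says that a continuous semimartingale accumulates no quadratic variation while it is at zero. Apply this to $Z_l$ and, after localising away from $C_l=0$, to $\sum_lj_l/C_l$ for each nonzero integer vector $j$. These processes have strictly positive quadratic variation density. So $(C_l(t))_{l\in\F,\,l<k}$ is nonresonant for almost every interior point $t$ of $J$. We call such $t$ \emph{good}.

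\emph{Step 2: the local input.} For an unshared station $S_l=\{i\}$ with $l<k$, equation \eqref{eq:time} shows that $d_i-\gamma_iu$ is slow. For a free station $l<k$, with its own $G$ and $\gamma$, the function $d^l-\gamma u+G^{-1}q^l$ is slow by the induction hypothesis. By (A2), no other station feeds station $k$. Let $A=q^k+Gd^k$, where $G$, $\alpha$, $b$ and $v$ now refer to station $k$. By \eqref{eq:flow},
\begin{equation}\label{eq:input}
A(u)-\alpha u+\sum_{l\in\F}H_{kl}\,q^l(u)\quad\text{is slow}.
\end{equation}
Lemma~\ref{le:track} and \eqref{eq:Z} give, locally uniformly in $t$,
\begin{equation}\label{eq:envelope}
U_k(t/\e)\ge Z_k^\e(t)-o(1).
\end{equation}
At a good time $t$, every subsequence has a further one along which \eqref{eq:local} holds for all free $l<k$. Along it, locally uniformly in $u$,
\begin{equation}\label{eq:localinput}
\begin{aligned}
A(t/\e+u)-A(t/\e)&\to a(u)-a(0),\\
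U_k(t/\e+u)-Z_k^\e(t+\e u)&\to v\cdot f(u).
\end{aligned}
\end{equation}
Here $a(u)=\alpha u+f(u)$, and $f$ is given by \eqref{eq:pattern} with $C=C(t)$ and some $\theta$.

\emph{Step 3: tightness.} Let $t$ be good and $\eta>0$. In \eqref{eq:localinput} there is a $u\le0$ with $v\cdot f(u)<\eta$. Since $U_k\ge0$ and $I_k^\e$ is nondecreasing, $\liminf Z_k^\e(t)\ge-\eta$ along the subsequence. Hence $\liminf_\e Z_k^\e(t)\ge0$ at all good times. The same holds at $t=0$ when $J=[0,\infty)$. Good times are dense, and $Z_k^\e$ can decrease only through $\Xi^\e$. Therefore $Z_k^\e\ge-o(1)$ locally uniformly.

Now take $s<t$. Up to the last moment in $[s,t]$ at which $Z_k^\e<\eta$, the process $I_k^\e$ grows by at most $\eta+\operatorname{osc}_{[s,t]}\Xi+o(1)$. After that moment, or throughout if there is none, $U_k\ge\eta/2$ by \eqref{eq:envelope}, so \eqref{eq:count} applies. Thus, locally uniformly,
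\[
I_k^\e(t)-I_k^\e(s)\le\eta+\operatorname{osc}_{[s,t]}\Xi+c(t-s)/\eta+o(1).
\]
So $I_k^\e$ is tight with continuous limits. After taking a further subsequence and a new representation, we may assume that $I_k^\e\to I_k$ and $Z_k^\e\to Z_k\ge0$ almost surely. If $k$ is free, \eqref{eq:input} and \eqref{eq:time} show that Lemma~\ref{le:track} applies to it. If $r_k=0$, then \eqref{eq:envelope} shows that $I_k$ is locally constant on $\{Z_k>0\}$, and the induction step is complete.

\emph{Step 4: the drift when $r_k>0$.} At a good time $t$, along a subsequence as in \eqref{eq:localinput}, put
\[
x(u)=q^k(t/\e+u),\qquad
y(u)=d^k(t/\e+u)-d^k(t/\e)+G^{-1}\bigl(a(0)-x(0)\bigr).
\]
The first line of \eqref{eq:localinput} gives $x-a+Gy\to0$. Equation \eqref{eq:time} and the second line give
\[
u-b\cdot y(u)=U_k(t/\e)-v\cdot f(0)+o(1)\to Z_k(t).
\]
Attach each switch-over to the preceding visit. For all $L$ and $\eta$, the pair $(y,x)$ is then eventually an $\eta$-path of length $L$ at level $Z_k(t)$.

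Let $N_L^\e(t)=[n_k(t/\e+L)-n_k(t/\e)]/L$. The constants in Lemma~\ref{le:compare} are uniform over the hull, so they do not depend on the subsequence. Letting $z_\pm\to Z_k(t)$, we obtain
\begin{align*}
\liminf_{L\to\infty}\liminf_{\e\to0}N_L^\e(t)&\ge\nu_k(Z_k(t)+;C(t)),\\
\limsup_{L\to\infty}\limsup_{\e\to0}N_L^\e(t)&\le\nu_k(Z_k(t)-;C(t))\qquad\text{if }Z_k(t)>0.
\end{align*}
On the other hand, \eqref{eq:switch} gives, for every fixed $L$,
\[
r_k\int_s^tN_L^\e(t')\,dt'\to I_k(t)-I_k(s).
\]
Fatou's lemma, first in $\e$ and then in $L$, followed by Lebesgue differentiation, yields (i). On a compact interval where $Z_k>0$, the functions $N_L^\e$ are eventually bounded by a constant independent of $L\ge1$, by \eqref{eq:count} and \eqref{eq:envelope}. So $I_k$ is Lipschitz there, and the reverse Fatou lemma yields (ii). This completes the induction. The required independence of the future increments of $B$ follows from Lemma~\ref{le:noise}.

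\emph{Step 5: averaging.} Replace the integrand on the left of \eqref{eq:average} by its average over $[t,t+\e L]$. This changes the integral by $O(\e L)$. By Step~1, $C(t)$ is nonresonant for almost every $t$. For such $t$, \eqref{eq:local} shows that every limit point of the window average has the form
\[
\frac1L\int_0^Lg\bigl(Z(t),(C_l(t)\varphi^l(\theta_l+u/C_l(t)))_{l\in\F}\bigr)\,du .
\]
By Weyl's equidistribution theorem, this tends to the average over the torus as $L\to\infty$, uniformly in $\theta$. Bounded convergence proves \eqref{eq:average}.
\end{proof}

\subsection{Proofs of the limit theorems}

\begin{proof}[Proof of Theorem~\ref{th:process}]
By Lemma~\ref{le:identify}, only uniqueness remains. Let $Z$ and $\tilde Z$ satisfy (i) and (ii) for the same path of $B$, and suppose that they agree in the coordinates $l<k$. On an interval where $Z_k>\tilde Z_k$, the function $I_k$ is locally absolutely continuous, and almost everywhere
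\[
I_k'\le r_k\nu_k(Z_k-;C)\le r_k\nu_k(\tilde Z_k+;C)\le\tilde I_k'.
\]
The increment of the nondecreasing function $\tilde I_k$ is at least the integral of its derivative. Therefore
\begin{equation}\label{eq:contract}
(Z_k-\tilde Z_k)^+\ \text{is nonincreasing.}
\end{equation}
By symmetry and induction on $k$, equal initial values give $Z=\tilde Z$. Uniqueness in law follows by coupling two solutions conditionally independently given $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:steady}]
By Lemmas~\ref{le:noise} and~\ref{le:identify}, every limit point of $Z^\e(t_\e+\cdot)$ is a solution on $\R$ whose moments are bounded in time. We show that a solution on $\R$ with tight marginals is unique in law, by looking backwards in time as in Loynes \cite{loynes}.

We claim that such a solution has $\inf_{t\le t_0}Z_k(t)=0$ almost surely, for every $t_0$. Take $t_0=0$ and $\eta>0$, and let $\mathcal E$ be the event that $Z_k\ge\eta$ on $(-\infty,0]$. On $\mathcal E$, \eqref{eq:nu} and (ii) bound the growth rate of $I_k$ on $(-\infty,0]$ by a constant $c_\eta$. Since $V=\Lambda Z\ge0$, none of the events
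\[
\mathcal A_j=\{V_k(-j)\le m,\ B_k(1-j)-B_k(-j)<-m-c_\eta\},\qquad j\ge1,
\]
occurs on $\mathcal E$. Given the past at time $-j$, the event $\mathcal A_j$ has probability $p\,1_{\{V_k(-j)\le m\}}$, where $p>0$ depends on $m$ and $\eta$. So
\[
\sum_{j=1}^n\bigl(1_{\mathcal A_j}-p\,1_{\{V_k(-j)\le m\}}\bigr)
\]
is a sum of martingale differences, with variance at most $n$. On $\mathcal E$, either this sum is at most $-pn/2$, or more than half of the $V_k(-j)$ exceed $m$. Hence
\[
\Prob(\mathcal E)\le\frac4{p^2n}+2\sup_t\Prob(V_k(t)>m).
\]
Letting $n\to\infty$ and then $m\to\infty$ proves the claim.

Couple two such solutions conditionally independently given $B$, and suppose that they agree in the coordinates $l<k$. If $Z_k(t_0)-\tilde Z_k(t_0)=\eta>0$, then \eqref{eq:contract} gives $Z_k\ge\eta$ on $(-\infty,t_0]$, contrary to the claim. By symmetry and induction, $Z=\tilde Z$.

Time shifts of a solution with tight marginals are again such solutions, so the unique law is stationary. Conversely, a stationary solution has tight marginals. This proves that $Z^*$ is unique and that $Z^\e(t_\e+\cdot)\Rightarrow Z^*$.

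By the moment bounds, we may take $g$ linear in \eqref{eq:average} and pass to expectations. In view of \eqref{eq:Z}, the means of $U_k$ and $q^l$, averaged over the slow interval $[t_\e,t_\e+1]$, converge to the right-hand sides of \eqref{eq:meanwork} and \eqref{eq:meanqueue}. For fixed $\e$, every limit point of the long-run averages lies between the lower and upper limits of these unit averages. As $t_\e\to\infty$ is arbitrary, the result follows.
\end{proof}

\section{Resonance}\label{sec:res}

Consider a network with three gated queues. Server 1 visits $Q_1$ and $Q_2$, which receive external arrivals with $\lambda_1b_1=\beta\in(0,1)$ and $\lambda_2b_2=1-\beta$. Customers from $Q_1$ proceed to $Q_3$, the only queue of server 2, with $\lambda_1b_3=1$. All other service completions are departures. We take $r_1,r_2>0$, service times with positive variances, and primitives with all moments finite. The mean waiting time at $Q_3$ is given by Little's law as $\E[W_3]=\E[X_3]/(\rho\lambda_1)-b_3$. Define
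\[
\Psi(\tau)=(1-\beta)^2\sum_{j=1}^\infty\beta^{j-1}\lfloor j\tau\rfloor,\qquad
T(z)=\inf\{\tau>0:\Psi(\tau)\ge z\}.
\]
The function $\Psi$ is strictly increasing and right-continuous, and it increases only by jumps. At a rational with reduced denominator $n$, its jump is $(1-\beta)^2\beta^{n-1}/(1-\beta^n)$. Its inverse $T$ is thus a devil's staircase. It is continuous, it has a plateau at every positive rational value, and the plateaus have full measure. Series of this type go back to B\"ohmer \cite{bohmer}, and such staircases are familiar from circle maps with a flat piece \cite{boyd,veerman}.

\begin{theorem}\label{th:stair}
In this network,
\[
\nu_2(z;C)=\frac1{C\,T(z/C)},
\]
and the limit $w=\lim_{\rho\uparrow1}(1-\rho)\E[W_3]$ exists. Let $r_1\to\infty$ and $r_2/r_1\to\tau\in(0,\infty)$, with the other parameters fixed. Then every limit point of $w/r_1-(1-\beta)/2$ lies in $[\Psi(\tau-),\Psi(\tau)]$. In particular, for irrational $\tau$,
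\begin{equation}\label{eq:resonance}
\frac w{r_1}\to\tau+(1-\beta)^2\sum_{j=1}^\infty\beta^{j-1}\Bigl(\frac12-\{j\tau\}\Bigr),
\end{equation}
where $\{\cdot\}$ denotes the fractional part.
\end{theorem}

\begin{proof}
By scaling, it suffices to compute $\nu_2$ for $C=1$. The function $b_3\varphi_1$ falls linearly from $1$ to $\beta$ on $[0,\beta]$ and rises back to $1$ on $[\beta,1]$. So one cycle of server 2 moves its clock according to
\[
u\mapsto z+\lfloor u\rfloor+\min(\{u\}/\beta,1).
\]
Take $z=\Psi(\tau)$ for some $\tau>0$. Put $k_n=\lfloor n\tau\rfloor$ and
\[
\sigma_n=\sum_{j\ge1}\beta^j(k_{n+j}-k_{n+j-1}-z)
=(1-\beta)\sum_{j\ge1}\beta^j(k_{n+j}-k_n-k_j).
\]
In the second sum each bracket is $0$ or $1$, so $0\le\sigma_n\le\beta$. The first sum gives $z+k_n+\sigma_n/\beta=k_{n+1}+\sigma_{n+1}$. Thus $k_n+\sigma_n$ is an orbit, and its mean cycle length is $\tau$. By \eqref{eq:oneorbit}, $1/\nu_2(z';1)\ge\tau$ for $z'>\Psi(\tau)$, and $1/\nu_2(z';1)\le\tau$ for $z'<\Psi(\tau)$. As $\tau$ is arbitrary, $1/\nu_2(\cdot\,;1)=T$.

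We have $\kappa_{21}\delta_1=1$ and $\bar\kappa_{21}\delta_1=(1+\beta)/2$. Theorem~\ref{th:steady} therefore gives
\begin{equation}\label{eq:w}
w=\E[Z_2^*]+\frac{1-\beta}2\,\frac{\E[Z_1^*]}{\delta_1}.
\end{equation}
The process $\bar Z(t)=Z^*(r_1t)/r_1$ is a stationary solution of \eqref{eq:limit} with switch-over means $(1,r_2/r_1)$ and covariance $\Sigma/r_1$. The derivation of \eqref{eq:loynes} applies to it, with $\bar Z_k$ in place of $U_k$, because $\nu_k\le c/z$ and $\bar Z_k$ takes small values in the past. Its moments are thus bounded as $r_1\to\infty$.

In this limit the martingale parts vanish on compact time intervals. The drift $\delta_1/\bar Z_1-1$ points towards $\delta_1$, and it is bounded away from zero outside each neighbourhood of $\delta_1$. Start from the tight value of $\bar Z_1$ at a sufficiently early fixed time. With high probability, $\bar Z_1$ then enters the neighbourhood, and afterwards leaves it by no more than the oscillation of the noise. Hence $\bar C=\bar Z_1/\delta_1\to1$ locally uniformly in probability.

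The increments of $\bar Z_2=\bar V_2-\bar C$ therefore equal those of $\bar I_2(t)-t$, up to $o(1)$. Here $\bar I_2$ has drift $(r_2/r_1)/(\bar C\,T(\bar Z_2/\bar C))$, and reflection acts only at zero. We have $T(z)>\tau$ for $z>\Psi(\tau)$ and $T(z)<\tau$ for $z<\Psi(\tau-)$. The argument just used shows that the distance from $\bar Z_2(0)$ to $[\Psi(\tau-),\Psi(\tau)]$ tends to zero in probability. Uniform integrability and \eqref{eq:w} give the claim on limit points. Substituting $\lfloor j\tau\rfloor=j\tau-\{j\tau\}$ gives \eqref{eq:resonance}.
\end{proof}

Applying the formula of \cite{boon11} to the second station in isolation would give the value $\tau$ in \eqref{eq:resonance}. The series is the effect of the interaction between the two servers. Table~\ref{tab} shows its size for $\beta=1/2$. As the ratio of the switch-over times passes $1$, the normalised mean delay jumps from $0.75$ to $1.25$.

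\begin{table}[h]
\[
\begin{array}{|l|cccccc|}
\hline
\tau & 1/4 & 1/3 & 1/2 & 2/3 & 3/4 & 1\\
\hline
\text{station in isolation} & 0.250 & 0.333 & 0.500 & 0.667 & 0.750 & 1.000\\
\text{limit from the left} & 0.283 & 0.321 & 0.417 & 0.607 & 0.683 & 0.750\\
\text{limit from the right} & 0.317 & 0.393 & 0.583 & 0.679 & 0.717 & 1.250\\
\hline
\end{array}
\]
\caption{One-sided limits of the right-hand side of \eqref{eq:resonance} for $\beta=1/2$.}
\label{tab}
\end{table}

\section{The role of the structural assumption}\label{sec:counter}

Lemma~\ref{le:compare} shows that the drift of a driven station does not depend on its orbit. Its output does depend on the orbit, and (A2) prevents other stations from seeing this output.

\begin{proposition}
There is a four-station network satisfying (A1) and (A3), with two sequences of initial states, that has the following properties. For both sequences, $V^\e(0)$ converges to the same vector $V(0)$, and $V^\e$ has no initial jump in the limit. Nevertheless, for all small $t>0$, the upper limit of $\Prob(V_4^\e(t)>V_4(0))$ for the first sequence is strictly smaller than its lower limit for the second.
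\end{proposition}

\begin{proof}
All times are exponential, and all $r_k$ are positive. Stations 1, 2 and 3 each have two exhaustive queues, one for each of two customer types, as in \cite{rw}. Each type arrives at station 1 at rate $\rho/2$ and has mean service time $1$ there. A customer then goes to station 2 or 3 with equal probability. Type 1 customers leaving station 2 and type 2 customers leaving station 3 join the single queue of station 4. The others depart. Mean service times at stations 2, 3 and 4 are $2$. Writing $w_{jk}$ for the scaled type $j$ work at station $k$, we have
\[
U_1=V_1^\e,\quad U_2=V_2^\e-V_1^\e,\quad U_3=V_3^\e-V_1^\e,\quad
U_4=V_4^\e-V_1^\e-w_{12}-w_{23}.
\]
Take $V(0)=(0.5,\,2,\,2,\,3.01)$.

In the fluid model with these workloads, server 1 serves type 1 on $[0,1]$, type 2 on $[1,2]$, and so on. The work in the queue attended by server 2 stays constant while server 1 serves the same type, and falls at unit rate otherwise. So station 2 has an orbit on which it switches at the times $\frac12+3n$. On this orbit $w_{12}=\psi$, where $\psi$ is $6$-periodic and linear between the values
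\[
\begin{array}{c|ccccccccc}
u&0&1/2&1&2&3&7/2&4&5&6\\ \hline
\psi(u)&1&3/2&3/2&1/2&1/2&0&0&1&1
\end{array}
\]
Start stations 1 and 2 as in this fluid solution. In the first sequence, start station 3 on the same orbit as station 2. Then $U_4=1.01$ in the fluid model. In the second sequence, delay the orbit of station 3 by two time units. Then
\[
U_4(u)=1.01-\psi(u)+\psi(u-2)\ge0.01,
\]
with equality on $[-\frac12,\frac12]$ modulo $6$.

Stop when $V^\e$ leaves a ball of small radius $\eta$ around $V(0)$. Until then, $I_1^\e$, $I_2^\e$ and $I_3^\e$ are slow by \eqref{eq:count}, and every visit of server 1 lasts $1+O(\eta)+o(1)$. At a switch of server 2, all its work $\frac32+O(\eta)$ is in the next queue. Suppose that this switch occurs during a visit of server 1 to the same type. Then the next switch occurs in the third following visit of server 1, at distance $\frac12+O(\eta)+o(1)$ from the start of that visit. That is again a visit to the type to which server 2 switches. Errors therefore do not accumulate. The same holds for server 3. So the fluid descriptions above are accurate to $O(\eta)+o(1)$ in every block of six visits of server 1.

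Fix $\eta$ sufficiently small. In the first case, every cycle of server 4 lasts at least $1$, so $I_4^\e(t)\le r_4t+o(1)$. In the second case, $U_4\ge0.005$ throughout. Each block then lasts at most $7$ and contains an interval of length $0.9$ on which $U_4\le0.02$. From any point of this interval, the current cycle of server 4 ends within time $0.03$. Each block thus contains at least $29$ cycle ends, and $I_4^\e(t)\ge4r_4t-o(1)$.

In both cases $I_k^\e(t)\le ct+o(1)$ for all $k$ until the stopping time. So there is no initial jump, and the limiting probability of stopping before $t$ is $o(\sqrt t)$. By \eqref{eq:V} and Lemma~\ref{le:noise}, the upper limit for the first sequence is at most $\Prob(B_4(t)>-r_4t)+o(\sqrt t)$. The lower limit for the second is at least $\Prob(B_4(t)>-4r_4t)-o(\sqrt t)$. These two Gaussian probabilities differ by a positive multiple of $\sqrt t\,(1+o(1))$.
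\end{proof}

In this example, servers 2 and 3 remember their relative phase on the diffusion time scale. A limit theory for all feedforward networks would need state variables that record such information.

\begin{thebibliography}{99}
\bibitem{bohmer} P.E. B\"ohmer. \"Uber die Transzendenz gewisser dyadischer Br\"uche. \emph{Mathematische Annalen}, 96:367--377, 1927.
\bibitem{boon11} M.A.A. Boon, R.D. van der Mei and E.M.M. Winands. Queueing networks with a single shared server: light and heavy traffic. \emph{ACM SIGMETRICS Performance Evaluation Review}, 39(2), 2011. arXiv:1408.0151.
\bibitem{boon17} M.A.A. Boon, R.D. van der Mei and E.M.M. Winands. Heavy traffic analysis of roving server networks. \emph{Stochastic Models}, 33, 2017. arXiv:1611.02608.
\bibitem{boyd} C. Boyd. On the structure of the family of Cherry fields on the torus. \emph{Ergodic Theory and Dynamical Systems}, 5:27--46, 1985.
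\bibitem{cpr95} E.G. Coffman, A.A. Puhalskii and M.I. Reiman. Polling systems with zero switchover times: a heavy-traffic averaging principle. \emph{Annals of Applied Probability}, 5:681--719, 1995.
\bibitem{cpr98} E.G. Coffman, A.A. Puhalskii and M.I. Reiman. Polling systems in heavy traffic: a Bessel process limit. \emph{Mathematics of Operations Research}, 23:257--304, 1998.
\bibitem{fim} N. Forcadel, C. Imbert and R. Monneau. Homogenization of fully overdamped Frenkel--Kontorova models. \emph{Journal of Differential Equations}, 246:1057--1097, 2009.
\bibitem{herman} M.R. Herman. Une m\'ethode pour minorer les exposants de Lyapounov et quelques exemples montrant le caract\`ere local d'un th\'eor\`eme d'Arnold et de Moser sur le tore de dimension 2. \emph{Commentarii Mathematici Helvetici}, 58:453--502, 1983.
\bibitem{jennings} O.B. Jennings. Averaging principles for a diffusion-scaled, heavy-traffic polling station with $K$ job classes. \emph{Mathematics of Operations Research}, 35:669--703, 2010.
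\bibitem{jm} R. Johnson and J. Moser. The rotation number for almost periodic potentials. \emph{Communications in Mathematical Physics}, 84:403--438, 1982.
\bibitem{loynes} R.M. Loynes. The stability of a queue with non-independent inter-arrival and service times. \emph{Proceedings of the Cambridge Philosophical Society}, 58:497--520, 1962.
\bibitem{mei} R.D. van der Mei. Towards a unifying theory on branching-type polling systems in heavy traffic. \emph{Queueing Systems}, 57:29--46, 2007.
\bibitem{peterson} W.P. Peterson. A heavy traffic limit theorem for networks of queues with multiple customer types. \emph{Mathematics of Operations Research}, 16:90--118, 1991.
\bibitem{reiman} M.I. Reiman. Open queueing networks in heavy traffic. \emph{Mathematics of Operations Research}, 9:441--458, 1984.
\bibitem{rw} M.I. Reiman and L.M. Wein. Heavy traffic analysis of polling systems in tandem. \emph{Operations Research}, 47:524--534, 1999.
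\bibitem{sidi} M. Sidi, H. Levy and S.W. Fuhrmann. A queueing network with a single cyclically roving server. \emph{Queueing Systems}, 11:121--144, 1992.
\end{thebibliography}

\end{document}
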